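# The Limiting Spectrum of Scalar BEKK Sample Covariances through Weight Noise and Scalar Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Large covariance matrices of asset returns are commonly analysed with the Marchenko–Pastur equation, although standard volatility models make the covariance of each observation depend on all earlier ones. For the Gaussian scalar BEKK model, Ding and Zheng (2024) gave a condition under which the equation survives. They showed that otherwise the second spectral moment is too large, but did not identify a limit.

We determine the limit in every parameter regime. Our starting point is the exchange between noise on features and tokenwise noise on weights that Peng et al. (2023) used to study activation sparsity. It shows that BEKK data are exactly a mixture of separable Gaussian matrices, with a random temporal covariance that does not depend on the dimension. We compute the log-determinant of this covariance through a deterministic scalar control problem. In two regimes the answer is an explicit one-parameter deformation of the Marchenko–Pastur equation. We also show that the condition of Ding and Zheng is necessary for the classical limit, and that the spectrum collapses to zero exactly when their index diverges.

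## 1 Introduction

Although random matrix theory is a standard tool for estimating large covariance matrices, its basic equation is derived for independent observations. Financial returns are not independent: a large move in some direction raises the future variance in that direction. The simplest widely used multivariate model of this effect is the scalar BEKK model (Engle and Kroner, 1995),

$$x_t\mid\text{past}\sim\mathcal N(0,\Sigma_t),\qquad \Sigma_{t+1}=(1-a-b)\bar\Sigma+a\,x_tx_t^\top+b\,\Sigma_t. \tag{1}$$

Here $x_t\in\mathbb R^p$, and $\bar\Sigma$ is estimated from $S=\frac1n\sum_{t=1}^nx_tx_t^\top$ with $p/n\to y$. Engle, Ledoit and Wolf (2019) proposed to improve such estimates by nonlinear shrinkage, which inverts the Marchenko–Pastur equation.

Ding and Zheng (2024) examined whether this is justified. Up to replacing $p$ by $n$, their index is

$$\eta=\frac{a}{1-a-b}\min\Big\{1,\sqrt{n(1-a-b)}\Big\}.$$

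If $\eta\to0$, the classical equation holds. If $\eta$ stays away from zero, the expected second spectral moment exceeds its value for independent data.

However, this does not say which law replaces the classical one, or whether a limit exists. We know of no earlier answer. The obstacle is that removing one column of the data changes the law of all later columns, so the usual leave-one-out argument fails.

We answer the question using two ideas from the work of Peng et al. (2023) on neural networks. The first is that Gaussian noise on features, with an input-dependent variance, can be traded for independent noise on weights, drawn afresh for every token. The second is to analyse columns that are generated from an evolving model state by rank-one resolvent updates.

To illustrate the outcome, suppose that $a\to0$, $n(1-a-b)\to\infty$ and $a/(1-a-b)\to\psi_0$. Let $H$ be the limiting spectrum of $\bar\Sigma$. The limiting Stieltjes transform $m(z)$ of $S$ then satisfies

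$$m=\int\frac{dH(h)}{hX-z},\qquad 1-X=y\,(1+zm)\,(1+\psi_0X)^2. \tag{2}$$

The classical equation is the case $\psi_0=0$.

The argument proceeds as follows:

- In Section 3, we fix notation and recall the spectral law of separable matrices.
- In Section 4.2, we move the volatility into weight noise and prove exact separability for all $p,n,a,b$ (Theorem 2).
- In Section 4.3, we approximate the temporal log-determinant by a scalar control problem, with a non-asymptotic error bound (Theorem 3).
- In Sections 4.4 and 4.5, we evaluate the limit in each regime.
- In Section 4.6, we assemble the classification (Theorem 4 and Corollary 1).

Our contribution is thus the existence and identification of every possible limit law of $S$. We assume Gaussian innovations throughout, and we do not study extreme eigenvalues.

## 2 Related Works

Marchenko and Pastur (1967) derived their law by adding rank-one terms one at a time. Our proof returns to this dynamic view. Following a resolvent along characteristics is also a known device (von Soosten and Warzel, 2019). Bai and Zhou (2008) allow dependence within a column but keep the columns independent. Liu, Aue and Paul (2015) treat linear time series. Zheng and Li (2011) allow a scalar volatility with limited dependence on the data. In (1), by contrast, the entire covariance matrix responds to the data.

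The closest work is that of Ding and Zheng (2024). Besides the results above, they construct an adjusted sample covariance that obeys the classical law. We study the unadjusted matrix. A second-moment discrepancy alone does not rule out the classical weak limit, since a few outliers could cause it.

Peng et al. (2023) pass between perturbations of parameters and perturbations of hidden features. For tokenwise Gaussian weight noise this passage is exact, as in the local reparameterization of Kingma et al. (2015). They also introduce a Batch Dependence Model, in which columns are drawn given a model state that the columns then update. Model (1) is an instance with batch size one. Their aim is a bound on eigenvalue concentration rather than a limit law. We use their ideas but none of their theorems.

Random-coefficient forms of ARCH models are known in econometrics (Tsay, 1987; Bera et al., 1992). Pedersen and Wintenberger (2018) use one to study the tails of BEKK-ARCH processes in fixed dimension. What we add is the resulting separability and the spectrum of the temporal factor.

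One of our regimes produces an inverse-Wishart-type law. This agrees with the stationary laws found for related matrix diffusions by Rider and Valkó (2016) and Gautié et al. (2021).

## 3 Preliminary

### 3.1 Notation

The parameters $a>0$ and $b\ge0$ satisfy $a+b<1$ and may depend on $n$. Put

$$\kappa=1-a-b,\qquad \varphi=\frac a{1-b},\qquad \psi=\frac a\kappa=\frac{\varphi}{1-\varphi},\qquad \varepsilon=\frac{a^2}\kappa .$$

Then $\eta=\psi\min\{1,\sqrt{n\kappa}\}$ and $\varepsilon\le\eta^2\le n\varepsilon$.

ESD stands for empirical spectral distribution, and $C$ denotes absolute constants. Determinants on $\ell^2(\mathbb Z)$ are Fredholm determinants. For a probability measure $\nu$ on $[0,\infty)$, let

$$L_\nu(w)=\int\log(1+w\lambda)\,d\nu(\lambda),\qquad \chi_\nu(w)=\int\frac{\lambda}{1+w\lambda}\,d\nu(\lambda).$$

When $L_\nu$ is finite, $L_\nu'=\chi_\nu$. The function $\chi_\nu$ is analytic off $(-\infty,0]$, and its values on any interval determine $\nu$.

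We write $J(\theta)=\theta-1-\log\theta$. For $\theta\in(0,1]$ and $x\ge0$, we have $J(\theta)\ge(1-\theta)^2/2$ and

$$\log(1+x)\le J(\theta)+\theta x,\qquad\text{with equality at }\theta=\frac1{1+x}. \tag{3}$$

### 3.2 The Scalar BEKK Model

We consider a process $(x_t)_{t\in\mathbb Z}$ satisfying (1) with $\sup_t\mathbb E\operatorname{tr}\Sigma_t<\infty$. The proof of Theorem 2 shows that it exists, is stationary and is unique in law. Iterating (1) gives

$$\Sigma_t=(1-\varphi)\bar\Sigma+\sum_{s<t}a\,b^{t-s-1}x_sx_s^\top. \tag{4}$$

In asymptotic statements, $p/n\to y\in(0,\infty)$, the norm of $\bar\Sigma$ is bounded, and its ESD converges to some $H\ne\delta_0$.

### 3.3 Random Matrix Theory and Separable Covariances

**Theorem 1** (Separable Marchenko–Pastur law; Zhang, 2006; Paul and Silverstein, 2009; Couillet and Hachem, 2014). *Let $Z$ be a $p\times n$ standard Gaussian matrix. Let $\Gamma$ be a positive semi-definite $n\times n$ matrix, independent of $Z$, whose ESD converges in probability to a non-random $\nu$. Then the ESD of $\frac1n\bar\Sigma^{1/2}Z\Gamma Z^\top\bar\Sigma^{1/2}$ converges in probability to a law $\mu_\nu$. Its Stieltjes transform at $z\in\mathbb C^+$ is given by*

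$$m=\int\frac{dH(h)}{hX-z},\qquad X=\chi_\nu(ye),\qquad e=\int\frac{h\,dH(h)}{hX-z}. \tag{5}$$

*The last two equations have a unique solution $e\in\mathbb C^+$, and $e$ is the Stieltjes transform of a nonzero finite measure on $[0,\infty)$.*

The theorem is usually stated for deterministic $\Gamma$. The form above follows by conditioning on $\Gamma$ along almost surely convergent subsequences. The classical law is $\mu_{\delta_1}$, and $\mu_{\delta_0}=\delta_0$. Note also that $eX=1+zm$.

**Lemma 1** (Identification).

1. *The law $\mu_\nu$ determines $\nu$.*
2. *Let $\nu_n$ be random probability measures on $[0,\infty)$. Suppose $L_{\nu_n}(w)\to\Lambda(w)$ in probability for every $w>0$, where $\Lambda$ is non-random and $\Lambda(w)\le w$. Then $\Lambda=L_\nu$ for a unique $\nu$, and $\nu_n\to\nu$ in probability.*

The proof is in Appendix A.

## 4 Spectral Law of the Scalar BEKK Model

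### 4.1 Illustration

Regard $x_t$ as the output of a linear layer that reads all earlier observations. The weights of the layer have mean zero, and each time step receives its own Gaussian perturbation of them. The resulting output noise has a covariance of the form of the sum in (4).

These weights are scalars shared by all $p$ coordinates. Once we condition on them, the model is linear and Gaussian. All of the nonlinear dependence is then contained in one $n\times n$ matrix $\Gamma$.

To find the spectrum of $\Gamma$, we remove the observations from a log-determinant, starting with the last. Each removal leaves a term involving the current model state. We therefore keep the state inside the determinant, with an adjustable coefficient that absorbs this term. The coefficient evolves as the adjoint variable of a scalar control problem.

### 4.2 From Volatility to Weight Noise

Let $G_{ts}\sim\mathcal N(0,ab^{t-s-1})$, for integers $s<t$, be independent. Let $\mathcal F_t$ be generated by the rows of $G$ with index at most $t$. Define

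$$P_{ss}=1,\qquad P_{ts}=\sum_{s\le j<t}G_{tj}P_{js}\quad(t>s).$$

Induction gives $\mathbb EP_{ts}^2=a(1-\kappa)^{t-s-1}$ for $t>s$. Hence $\sum_{s\le t}\mathbb EP_{ts}^2=1+\psi=1/(1-\varphi)$.

With $(e_s)$ the standard basis of $\ell^2(\mathbb Z)$, set $r_t=\sqrt{1-\varphi}\sum_{s\le t}P_{ts}e_s$. Then $\mathbb E\|r_t\|^2=1$ and

$$r_t=\sqrt{1-\varphi}\,e_t+g_t,\qquad g_t=\sum_{s<t}G_{ts}r_s. \tag{6}$$

The *temporal covariance* is the Gram matrix $\Gamma_n=(\langle r_t,r_s\rangle)_{1\le s,t\le n}$. Its law depends only on $n,a,b$. We write $\nu_n$ for its ESD.

**Theorem 2** (Exact separability). *For all $p,n,a,b,\bar\Sigma$, the matrix $[x_1,\dots,x_n]$ has the law of $\bar\Sigma^{1/2}Z\,\Gamma_n^{1/2}$, where $Z$ is standard Gaussian and independent of $\Gamma_n$.*

**Proof.** Take independent $\xi_s\sim\mathcal N(0,I_p)$, independent of $G$, and put $\tilde x_t=\bar\Sigma^{1/2}\sum_s\langle r_t,e_s\rangle\xi_s$. Conditioning on $G$ shows that $[\tilde x_1,\dots,\tilde x_n]$ has the stated law. By (6),

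$$\tilde x_t=\sqrt{1-\varphi}\,\bar\Sigma^{1/2}\xi_t+\sum_{s<t}G_{ts}\tilde x_s. \tag{7}$$

Both $\xi_t$ and row $t$ of $G$ are independent of the past. Thus $\tilde x_t$ is conditionally centered Gaussian with covariance (4), and $\tilde x$ is a stationary solution of (1).

Now let $x$ be any solution as in Section 3.2, and fix $T\le1$. Take $(x_s)_{s<T}$ independent of $(\xi,G)$, and generate $x_t$ for $t\ge T$ by recursion (7). By (4), this reproduces the law of $x$.

For $t\ge T$, the quantities $d_t=\mathbb E\|x_t-\tilde x_t\|^2$ satisfy $d_t=\sum_{s<t}ab^{t-s-1}d_s$. Hence $d_{t+1}=(1-\kappa)d_t$. Since $d_T$ is bounded uniformly in $T$, letting $T\to-\infty$ proves the claim. ∎

The model state in (6) is

$$B_t=\sum_{s<t}b^{t-s-1}r_sr_s^\top,\qquad N_t=aB_t.$$

Given $\mathcal F_{t-1}$, the vector $g_t$ is $\mathcal N(0,N_t)$ and is orthogonal to $e_t$. In particular, for a symmetric $\mathcal F_{t-1}$-measurable operator $Q$ with $\|Q\|\le1$,

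$$\operatorname{Var}(g_t^\top Qg_t\mid\mathcal F_{t-1})\le2\operatorname{tr}N_t^2. \tag{8}$$

**Lemma 2** (Moments of the state). *If $\varepsilon\le1/4$, then $\mathbb E\operatorname{tr}N_t^2\le2\varepsilon$, $\mathbb E(\operatorname{tr}N_t)^2\le2$ and $\mathbb E\|r_t\|^4\le3$.*

The proof is in Appendix A.

### 4.3 Log-Determinant, Model State and Scalar Control

Fix $w>0$. Let $w_t=w$ for $1\le t\le n$, and $w_t=0$ for $t\le0$.

**Definition 1** (Scalar control problem). A *control* is a sequence $\theta=(\theta_t)_{t\le n}$ in $(0,1]$. Its *state* is the unique bounded solution of

$$q_{t+1}=\kappa+(b+a\theta_t)q_t, \tag{9}$$

which lies in $[1-\varphi,1]$. Define

$$\mathcal C(\theta)=\sum_{t\le n}J(\theta_t)+w\sum_{t=1}^n\theta_tq_t,\qquad \Lambda_n(w)=\frac1n\inf_\theta\mathcal C(\theta).$$

Recursion (9) is a scalar GARCH recursion whose squared innovations are replaced by $\theta_t$. By (3),

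$$\log\big(1+(1-\varphi)w\big)\le\Lambda_n(w)\le\log(1+w). \tag{10}$$

To each control we attach backward variables

$$u_{n+1}=0,\qquad c_t=w_t+u_{t+1},\qquad u_t=bu_{t+1}+a\theta_tc_t.$$

Write $\bar u_t,\bar c_t$ for their values when $\theta\equiv1$. Then $0\le u_t\le\bar u_t$ and $c_t\le\bar c_t$ for every control, and $\bar u_t=a\sum_{s=t}^nw_s(1-\kappa)^{s-t}$.

**Lemma 3** (Backward variables). *Every control satisfies*

$$w\sum_{t=1}^n\theta_tq_t=(1-\varphi)\sum_{t\le n}\theta_tc_t.$$

*Moreover,*

$$\max_t\bar u_t=\bar u_1\le w\psi\min\{1,n\kappa\},\qquad \sum_{t\le n}\bar u_{t+1}^2\le2nw^2\eta^2,\qquad \sum_{t\le n}\bar c_t^2\le2nw^2(1+\eta)^2.$$

**Proof.** Put $\tilde q_t=q_t-(1-\varphi)$, so that $\tilde q_{t+1}=b\tilde q_t+a\theta_tq_t$. Then

$$u_{t+1}\tilde q_{t+1}-u_t\tilde q_t=a\theta_t\big[(1-\varphi)c_t-w_tq_t\big].$$

The left side sums to zero over $t\le n$, which gives the identity.

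The bound on $\bar u_1$ follows from its formula. It implies $\bar u_1\le w\eta$ and $\bar u_1^2/\kappa\le nw^2\eta^2$. For $t\le0$ we have $\bar c_t=\bar u_{t+1}=\bar u_1(1-\kappa)^{-t}$, and the squares of these terms sum to at most $\bar u_1^2/\kappa$. Adding the $n$ remaining terms gives both sums. ∎

Next we put the state inside the determinant. For $u\ge0$, define

$$M_t(u)=I+\sum_{s<t}w_sr_sr_s^\top+uB_t,\qquad \Phi_t(u)=\log\det M_t(u),\qquad \rho_t(u)=r_t^\top M_t(u)^{-1}r_t.$$

Our target is $\Phi_{n+1}(0)=\log\det(I+w\Gamma_n)=nL_{\nu_n}(w)$. Since $M_t(u)e_t=e_t$, equation (6) gives

$$\rho_t(u)=1-\varphi+a\Phi_t'(u)+\Delta_t(u), \tag{11}$$

where

$$\Delta_t(u)=g_t^\top M_t(u)^{-1}g_t-\operatorname{tr}\big(N_tM_t(u)^{-1}\big).$$

For fixed $u$, the term $\Delta_t(u)$ has conditional mean zero.

**Lemma 4** (Log-determinant and control cost). *Almost surely, every control satisfies*

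$$\Phi_{n+1}(0)\le\mathcal C(\theta)+\sum_{t\le n}\theta_tc_t\Delta_t(bu_{t+1})+\sum_{t\le n}R_t,\qquad 0\le R_t\le\tfrac12\bar c_t^2\operatorname{tr}N_t^2.$$

*Equality holds for the random control defined backward in time by*

$$\theta_t=\frac1{1+c_t\rho_t(bu_{t+1})}. \tag{12}$$

**Proof.** Write $v=bu_{t+1}$. Since $B_{t+1}=bB_t+r_tr_t^\top$, we have $M_{t+1}(u_{t+1})=M_t(v)+c_tr_tr_t^\top$. The determinant lemma, (3) and (11) give

$$\begin{aligned}\Phi_{t+1}(u_{t+1})&=\Phi_t(v)+\log(1+c_t\rho_t(v))\\&\le\Phi_t(v)+a\theta_tc_t\Phi_t'(v)+J(\theta_t)+(1-\varphi)\theta_tc_t+\theta_tc_t\Delta_t(v),\end{aligned}$$

with equality under (12).

We have $u_t=v+a\theta_tc_t$ and $-\operatorname{tr}B_t^2\le\Phi_t''\le0$. By Taylor's formula, the first two terms on the right equal $\Phi_t(u_t)+R_t$, with $R_t$ as stated.

Sum over $t$ and apply Lemma 3. The boundary term $\Phi_t(u_t)\le\bar u_t\operatorname{tr}B_t$ tends to zero almost surely as $t\to-\infty$, because these bounds have summable expectations. For the same reason, the series involving $\Delta_t$ converges absolutely. ∎

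The control (12) depends on the future, so its error terms are not martingale differences. We need estimates that hold uniformly over controls.

**Lemma 5** (Uniform fluctuations). *Let $\varepsilon\le1/4$.*

1. *The variable $\Delta_t^*=\sup_{0\le u\le\bar u_1}|\Delta_t(u)|$ satisfies $\mathbb E(\Delta_t^*)^2\le C\varepsilon^{2/3}$.*
2. *Every random control satisfies $\mathbb E\big|\sum_{t\le0}u_{t+1}\Delta_t(bu_{t+1})\big|\le12wn\varepsilon$.*

**Proof.** (1) Both terms in the definition of $\Delta_t(u)$ are continuous and nonincreasing in $u$. Given $\mathcal F_{t-1}$, split $[0,\bar u_1]$ into $K$ intervals, on each of which the trace term varies by at most $\operatorname{tr}N_t/K$.

By monotonicity, $\Delta_t^*$ is at most $\operatorname{tr}N_t/K$ plus the largest value of $|\Delta_t|$ at the $K+1$ endpoints. Then (8) and Lemma 2 give

$$\mathbb E(\Delta_t^*)^2\le4K^{-2}+8(K+1)\varepsilon.$$

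Take $K=\lceil\varepsilon^{-1/3}\rceil$.

(2) For $t\le0$ we have $M_t(bu)=I+buB_t$, and therefore

$$D_t(u):=\frac{d}{du}\big[u\Delta_t(bu)\big]=g_t^\top M_t(bu)^{-2}g_t-\operatorname{tr}\big(N_tM_t(bu)^{-2}\big).$$

For fixed $u$, these are martingale differences with variances at most $4\varepsilon$. By Fubini's theorem,

$$\sum_{t\le0}u_{t+1}\Delta_t(bu_{t+1})=\int_0^{\bar u_1}\sum_{t\le0:\;u_{t+1}>u}D_t(u)\,du.$$

Every control has $u_t\le(1-\kappa)u_{t+1}$ for $t\le0$. The inner sum thus runs over an interval of integers that ends at $0$ and has length at most

$$\ell(u)=1+\kappa^{-1}\log(\bar u_1/u).$$

Such a sum is a difference of two partial sums of one martingale with at most $\ell(u)$ terms. Doob's inequality bounds its expected absolute value by $8\sqrt{\varepsilon\ell(u)}$.

The average of $\ell$ over $(0,\bar u_1)$ is at most $2/\kappa$. The total is therefore at most

$$8\bar u_1\sqrt{2\varepsilon/\kappa}\le12\,\bar u_1\psi\le12w\eta^2\le12wn\varepsilon.\qquad∎$$

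Lemmas 3, 4 and 5 together yield the main estimate.

**Theorem 3** (Deterministic equivalent). *If $\varepsilon\le1/4$, then for all $n$ and $w>0$,*

$$\mathbb E\,\big|L_{\nu_n}(w)-\Lambda_n(w)\big|\le C(1+w)^2(1+\eta)^2\,\varepsilon^{1/3}.$$

**Proof.** Let $Y=\Phi_{n+1}(0)-n\Lambda_n(w)$. Apply Lemma 4 to deterministic controls, take expectations and then take the infimum. By Lemmas 2 and 3,

$$\mathbb EY\le2nw^2(1+\eta)^2\varepsilon.$$

Now use the control (12). Its cost is at least $n\Lambda_n(w)$, and it satisfies $1-\theta_t\le\bar c_t\|r_t\|^2$. Recall that $c_t=u_{t+1}$ for $t\le0$ and that $R_t\ge0$. The equality case of Lemma 4 gives

$$-Y\le\sum_{t=1}^n\bar c_t\Delta_t^*+\Big|\sum_{t\le0}u_{t+1}\Delta_t(bu_{t+1})\Big|+\sum_{t\le0}\bar c_t^2\|r_t\|^2\Delta_t^*.$$

By Lemmas 2, 3 and 5 and the Cauchy–Schwarz inequality, the right side has expectation at most $Cn(1+w)^2(1+\eta)^2\varepsilon^{1/3}$. Finally, $|Y|=Y+2\max\{-Y,0\}$. ∎

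### 4.4 Discussions on Theorem 3

In each of the following four regimes, $\eta$ is bounded and $\varepsilon\to0$. By Theorem 3 and Lemma 1, it suffices to find $\Lambda=\lim\Lambda_n$. Then $\nu_n\to\nu$ with $L_\nu=\Lambda$.

With $s_t=1-\theta_t$, recursion (9) reads

$$q_{t+1}-q_t=\kappa(1-q_t)-as_tq_t. \tag{13}$$

#### 4.4.1 Weak Feedback

Suppose $\eta\to0$. By (10), only controls with $\mathcal C(\theta)\le nw$ matter, and these have $\sum_ts_t^2\le2nw$. By (13), $1-q_{t+1}\le(1-\kappa)(1-q_t)+as_t$. Iterating and using Lemma 3,

$$w\sum_{t=1}^n(1-q_t)\le\sum_{t\le n}s_t\bar u_{t+1}\le2nw^{3/2}\eta.$$

With (3), this gives $\Lambda_n(w)\ge\log(1+w)-2w^{3/2}\eta$. Hence $\nu=\delta_1$, which recovers the sufficient condition of Ding and Zheng (2024).

#### 4.4.2 Fast Mean Reversion

Suppose $a\to0$, $n\kappa\to\infty$ and $\psi\to\psi_0\in(0,\infty)$. A constant control $\vartheta$ has the fixed point $q^*=1/(1+\psi-\psi\vartheta)$.

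For the upper bound, use $\vartheta$ on $[1,n]$ and $1$ earlier. Then $|q_t-q^*|\le(1-\kappa)^{t-1}$ for $t\geq1$, so

$$\Lambda_n(w)\le J(\vartheta)+w\vartheta q^*+\frac w{n\kappa}.$$

For the lower bound, take any control and let $\vartheta$ be the geometric mean of $\theta_1,\dots,\theta_n$. Put $l_t=\log(q_t/q^*)$. The weights $\kappa/q^*$, $b$ and $a\vartheta$ sum to one. Concavity of the logarithm in (9) therefore gives

$$l_{t+1}\ge(1-\kappa/q^*)\,l_t+a\vartheta\log(\theta_t/\vartheta).$$

Summing over $1\le t\le n$ yields $(\kappa/q^*)\sum_tl_t\ge l_1-l_{n+1}\ge\log(1-\varphi)$. By the AM–GM inequality,

$$\frac1n\sum_{t=1}^nJ(\theta_t)\ge J(\vartheta),\qquad \frac1n\sum_{t=1}^n\theta_tq_t\ge\vartheta q^*(1-\varphi)^{1/(n\kappa)}.$$

The two bounds agree in the limit, so

$$\Lambda(w)=\min_{0<\vartheta\le1}\Big\{J(\vartheta)+\frac{w\vartheta}{1+\psi_0-\psi_0\vartheta}\Big\}.$$

Substitute $\chi=\vartheta/(1+\psi_0-\psi_0\vartheta)$. Then $dJ/d\chi=-(1-\chi)/\big(\chi(1+\psi_0\chi)^2\big)$, and the minimizing $\chi$ equals $\Lambda'(w)$. Thus $\chi_\nu(w)$ is the unique positive root of

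$$1-\chi=w\chi\,(1+\psi_0\chi)^2. \tag{14}$$

#### 4.4.3 Mean Reversion on the Scale of the Sample

Suppose $n\kappa\to\gamma$ and $na\to\alpha$, with both limits in $(0,\infty)$. We claim that

$$\Lambda(w)=\inf_{\theta}\Big\{\int_{-\infty}^1J(\theta)\,d\tau+w\int_0^1\theta q\,d\tau\Big\},\qquad q'=\gamma(1-q)-\alpha(1-\theta)q. \tag{15}$$

Here $\theta:(-\infty,1]\to(0,1]$ is measurable, and $q$ is the bounded solution.

Given such a function, let $\theta_t$ be its average over $((t-1)/n,t/n]$. The solution $q$ is $(\alpha+\gamma)$-Lipschitz. Hence the numbers $q((t-1)/n)$ satisfy (13) up to an error $o(1/n)$, uniformly over $t$ and $\theta$.

Recursion (13) contracts by the factor $1-\kappa$, so $\sup_t|q((t-1)/n)-q_t|=o(1)$. The terms containing $w$ in the two normalized costs therefore differ by $o(1)$. By Jensen's inequality, averaging does not increase the $J$-term. It leaves that term unchanged for step functions, which represent all discrete controls. This proves (15).

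#### 4.4.4 Slow Mean Reversion

Suppose $n\kappa\to0$ and $n\varepsilon\to\sigma\in(0,\infty)$. Then $na\to0$ and $\psi\to\infty$. The state changes by $o(1)$ on $[1,n]$, so the optimal cost of this window is $n\log(1+wq_1)+o(n)$.

It remains to find the cost of reaching $q_1$. Let

$$v(q)=\frac{\max\{1-q,0\}}{q^2},\qquad V(q)=\int_q^1v=\frac1q-1+\log q\quad(0<q\le1).$$

The function $v$ is nonincreasing.

Consider a step with $h_t=q_t-q_{t+1}>0$. By (13), $h_t\le a$ and $as_tq_t=h_t+\kappa(1-q_t)$. The AM–GM inequality gives

$$J(\theta_t)\ge\frac{s_t^2}2\ge\frac2\varepsilon\,h_t\,v(q_t). \tag{16}$$

A control of finite cost has $\theta_t\to1$, and hence $q_t\to1$, as $t\to-\infty$. Its descending steps thus cover $(q_1,1)$, and

$$\sum_{t\le0}J(\theta_t)\ge\frac2\varepsilon\int_{q_1}^1v(q+a)\,dq=\frac2\varepsilon V\big(\min\{1,q_1+a\}\big).$$

Conversely, fix $q\in(0,1)$ and prescribe $1-q_t=(1-q)(1+\kappa)^{t-1}$ for $t\le1$. This path is produced by $s_t=2(1-q_t)/(\psi q_t)$, which tends to zero uniformly. The second inequality in (16) is then an equality, and the first is tight up to a factor $1+o(1)$. The cost is at most $(1+o(1))\,2V(q)/\varepsilon$. Therefore

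$$\Lambda(w)=\min_{0<q\le1}\Big\{\log(1+wq)+\frac2\sigma V(q)\Big\}.$$

A minimizer is interior, and at it $\chi_\nu(w)=\Lambda'(w)=q/(1+wq)$. Eliminating $q$ from the first-order condition shows that $\chi_\nu(w)$ is the unique positive root of

$$1-\chi=w\chi\,\Big(1+\frac\sigma2\chi\Big). \tag{17}$$

### 4.5 Fixed Parameters and Strong Feedback

Two regimes lie outside the scope of Theorem 3. The weight noise handles both directly.

**Lemma 6** (Fixed parameters). *Suppose $(a,b)\to(a_0,b_0)$ with $a_0>0$ and $a_0+b_0<1$. Let $\Gamma^0_k$ be the temporal covariance for $(a_0,b_0)$. Then $\nu_n\to\nu$ in probability, where*

$$L_\nu(w)=\inf_{k\ge1}\frac1k\,\mathbb E\log\det(I+w\Gamma_k^0). \tag{18}$$

**Proof.** First let the parameters be constant. By Fischer's inequality, the log-determinants over time windows are subadditive. They are nonnegative, integrable and stationary functions of the i.i.d. rows $(G_{t,t-j})_{j\ge1}$. The subadditive ergodic theorem (Kingman, 1968) states that such quantities, divided by the window length, converge almost surely to the infimum of their normalized means. This infimum is (18), and it is at most $w$.

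For varying parameters, build all weights from the same standard Gaussians. Each coordinate of $r_1$ converges in $L^2$ to that of $r_1^0$, and both vectors have mean square norm one. Hence $\mathbb E\|r_1-r_1^0\|^2\to0$. In trace norm,

$$\mathbb E\|\Gamma_n-\Gamma_n^0\|_1\le2n\big(\mathbb E\|r_1-r_1^0\|^2\big)^{1/2}=o(n).$$

The map $\Gamma\mapsto\log\det(I+w\Gamma)$ is $w$-Lipschitz in this norm. Lemma 1 completes the proof. ∎

**Lemma 7** (Collapse). *If $\eta\to\infty$, then $\nu_n\to\delta_0$ in probability.*

**Proof.** Here $\varphi\to1$ and $n\varepsilon\to\infty$. Let $A=I-(G_{ts})_{1\le s<t\le n}$. Let $F$ be the Gram matrix of the vectors $f_t=\sum_{s\le0}G_{ts}r_s$ for $1\le t\le n$. By (6),

$$A\Gamma_nA^\top=(1-\varphi)I+F.$$

We first show that $\mathbb E\log\det(I+F)=o(n)$. Given $\mathcal F_0$, the vector $f_t$ has covariance $b^{t-1}N_1$. By concavity,

$$\mathbb E\log\det(I+F)\le\mathbb E\log\det(I+kN_1),\qquad k=\min\{n,(1-b)^{-1}\}.$$

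The right side is at most $k$, which suffices if $n(1-b)\to\infty$. Passing to subsequences, we may assume instead that $n(1-b)$ is bounded.

Let $\Phi(u)=\mathbb E\log\det(I+uB_1)$ and $Q=1-\varphi+a\Phi'(bu)\le1$. Stationarity, the determinant lemma and Jensen's inequality give

$$\Phi(u)-\Phi(bu)=\mathbb E\log\big(1+u\rho_0(bu)\big)\le\log(1+uQ)\le uQ-\frac{u^2Q^2}{2(1+u)}.$$

On the other hand, $\Phi$ is concave, $\Phi'(u)\ge b\Phi'(bu)$ and $1-b\ge a$. Hence

$$\Phi(u)-\Phi(bu)\ge ub\,\big(Q-(1-\varphi)\big)\ge u\big(Q-(1-b)-(1-\varphi)\big).$$

Comparing the two estimates,

$$Q^2\le\frac{2(1+u)}u\big[(1-b)+(1-\varphi)\big].$$

Take $u=\tau na/b$ with $\tau>0$ fixed. This $u$ is bounded. Also $(1-b)/(na)=1/(n\varphi)\to0$ and $(1-\varphi)/(na)\le1/(n\varepsilon)\to0$. Consequently,

$$\mathbb E\operatorname{tr}\big(N_1(I+\tau nN_1)^{-1}\big)\le Q\to0.$$

Integrating over $\tau\in(0,1)$ with dominated convergence gives $\mathbb E\log\det(I+nN_1)=o(n)$, as required.

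The ESD of $(1-\varphi)I+F$ therefore tends to $\delta_0$. Since $\det A=1$, at most $\operatorname{tr}(AA^\top)/K$ eigenvalues of $AA^\top$ lie below $e^{-K}$. Also $\mathbb E\operatorname{tr}AA^\top\le2n$.

Fix $\zeta>0$. By the min–max principle, the number of eigenvalues of $\Gamma_n$ above $\zeta$ is at most $\operatorname{tr}(AA^\top)/K$ plus the number of eigenvalues of $(1-\varphi)I+F$ above $\zeta e^{-K}$. Thus $\mathbb E\,\nu_n((\zeta,\infty))\le2/K+o(1)$ for every $K>0$. ∎

### 4.6 The Limiting Spectrum

**Theorem 4** (Limiting spectrum under scalar BEKK). *In each regime below, the ESD of $S$ converges in probability to the law $\mu_\nu$ defined by (5). All named limits $\psi_0,\gamma,\alpha,\sigma$ lie in $(0,\infty)$.*

| | Regime | Temporal law $\nu$ |
|---|---|---|
| (a) | $\eta\to0$ | $\delta_1$ |
| (b) | $a\to0,\ n\kappa\to\infty,\ a/\kappa\to\psi_0$ | given by the cubic (14) |
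| (c) | $n\kappa\to\gamma,\ na\to\alpha$ | given by the control problem (15) |
| (d) | $n\kappa\to0,\ na^2/\kappa\to\sigma$ | given by the quadratic (17) |
| (e) | $a$ and $\kappa$ have positive limits | given by the ergodic formula (18) |
| (f) | $\eta\to\infty$ | $\delta_0$ |

*In regime (b), the pair $(m,X)$ satisfies (2). In regime (d), it satisfies (2) with $(1+\psi_0X)^2$ replaced by $1+\sigma X/2$. Every parameter sequence has a subsequence that lies in one of the six regimes.*

**Proof.** Sections 4.4 and 4.5 show that $\nu_n\to\nu$. Theorems 1 and 2 transfer this convergence to $S$. Identities (14) and (17) extend analytically to $w=ye$, where $w\chi_\nu(w)=yeX=y(1+zm)$. This gives the two explicit equations.

For the last claim, pass to a subsequence along which $a$, $\kappa$, $n\kappa$ and $\eta$ converge in $[0,\infty]$. If $\eta$ tends to $0$ or $\infty$, we are in (a) or (f). Otherwise, we are in (d) when $n\kappa\to0$, and in (c) when $n\kappa$ has a finite positive limit. When $n\kappa\to\infty$, we have $\psi=\eta$ eventually. We are then in (b) if $\kappa\to0$, and in (e) if not. ∎

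**Corollary 1** (Sharp criteria). *The ESD of $S$ converges in probability to the classical law $\mu_{\delta_1}$ if and only if $\eta\to0$. It converges to $\delta_0$ if and only if $\eta\to\infty$.*

**Proof.** By Theorem 4 and Lemma 1, it suffices to check that $\nu\notin\{\delta_0,\delta_1\}$ in regimes (b)–(e).

In (b) and (d), this is immediate from (14) and (17).

In (c), the lower bound in (10) gives $L_\nu>0$. The control equal to $1/(1+w)$ on $[0,1]$ and to $1$ earlier has $q<1$ on $(0,1]$. Hence $L_\nu(w)<\log(1+w)$.

In (e), we have $\log\det(I+w\Gamma_n)=\sum_{t=1}^n\log(1+w\rho_t(0))$ with $\rho_t(0)\ge1-\varphi$, so $L_\nu>0$. Taking $k=1$ in (18) gives $L_\nu(w)\le\mathbb E\log(1+w\|r_1^0\|^2)$. This is less than $\log(1+w)$, because $\|r_1^0\|^2$ has mean one and is not constant. ∎

## 5 Conclusion

We have identified every limit law of the sample covariance matrix in the Gaussian scalar BEKK model. Tokenwise weight noise turns the nonlinear feedback into a random linear autocovariance. Keeping the model state inside the determinant then reduces its spectrum to a scalar problem. The answer is algebraic in regimes (b) and (d). In regimes (c) and (e), it is a variational or ergodic formula that we have not reduced to closed form.

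The correction can be large even when $a$ is small. By (14), the temporal law in regime (b) has second moment $(1+\psi_0)^2$. For $\bar\Sigma=I$, the limiting eigenvalue variance is therefore $y(1+\psi_0)^2$. When $a=1-a-b$, this is four times the value for independent data. Non-Gaussian innovations and the spectral edges remain to be studied.

## Appendix A. Proof of Lemmas

**Proof of Lemma 1.** (1) The equations (5) extend to $z<0$, where $e>0$ and $X\ge0$. Since $H\ne\delta_0$, the integral $\int dH(h)/(hX-z)$ is strictly decreasing in $X$. Thus $m$ determines $X$, and $X$ determines $e$. The function $e$ is continuous and tends to zero as $z\to-\infty$. The pairs $(ye,X)$ therefore give $\chi_\nu$ on an interval, which determines $\nu$.

(2) Every subsequence has a further subsequence along which, almost surely, convergence holds at all rational $w>0$. Boundedness of $L_{\nu_n}(1)$ makes these measures tight. Let $\nu$ be a limit point. Fatou's lemma shows that $L_\nu$ is finite.

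The function $\lambda\mapsto\log\frac{1+w\lambda}{1+w'\lambda}$ is bounded and continuous. Hence $L_\nu(w)-L_\nu(w')=\Lambda(w)-\Lambda(w')$ for rational $w,w'>0$. Letting $w'\to0$ gives $L_\nu=\Lambda$ on the rationals, and then everywhere by concavity. So the limit point is unique and non-random. ∎

**Proof of Lemma 2.** Project all $r_t$ onto the coordinates $s\ge T$. The projected vectors satisfy (6) for $t\ge T$, starting from $N_T=0$, and all their moments are finite. By Fatou's lemma as $T\to-\infty$, it suffices to prove the bounds for them.

Put $k_t=1-\varphi+\operatorname{tr}N_t$ and $U_t=\mathbb E\operatorname{tr}N_t^2$. Given $\mathcal F_{t-1}$, the variable $\|r_t\|^2$ has mean $k_t$ and variance $2\operatorname{tr}N_t^2$. We also have

$$k_{t+1}=\kappa+bk_t+a\|r_t\|^2,\qquad N_{t+1}=bN_t+ar_tr_t^\top.$$

It follows that $\mathbb Ek_t\le1$ and

$$\operatorname{Var}k_{t+1}=(1-\kappa)^2\operatorname{Var}k_t+2\kappa\varepsilon U_t,\qquad U_{t+1}=(1-\kappa)^2U_t+\kappa\varepsilon\big(\mathbb Ek_t^2+U_t\big).$$

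For $\varepsilon\le1/4$, induction gives $\operatorname{Var}k_t\le1/4$ and $U_t\le2\varepsilon$. Hence $\mathbb E(\operatorname{tr}N_t)^2\le\mathbb Ek_t^2\le5/4$ and $\mathbb E\|r_t\|^4=\mathbb Ek_t^2+2U_t\le3$. ∎
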